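# A Short Proof of the Convergence of Federated Accelerated SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Yuan and Ma (2020) on Federated Accelerated Stochastic Gradient Descent (FedAc). The theorem shows that $\tilde O(M^{1/3})$ rounds of synchronization suffice for a linear speedup with $M$ workers on smooth, strongly convex objectives. Its original proof rests on a stability analysis of momentum, which bounds products of block matrices in a transformed norm. We remove this analysis. When the step size is large compared with $1/(LK)$, where $L$ is the smoothness and $K$ the number of local steps, the claimed rates follow from the single-worker bound and Jensen's inequality. Otherwise the triangle inequality keeps the workers together. The argument covers both variants of FedAc, with the original step sizes and smaller constants.

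## 1 Introduction

When many machines train one model, exchanging iterates often costs far more than computing gradients. It is therefore important to know how rarely the machines can communicate without losing the benefit of parallelism.

We consider the minimization of an $L$-smooth, $\mu$-strongly convex function $F(w)=\mathbb E_\xi f(w;\xi)$ by $M$ workers. Each worker computes $T=KR$ stochastic gradients of variance at most $\sigma^2$, and the workers synchronize after every $K$ steps. Federated Averaging, or Local SGD, runs SGD between synchronizations (McMahan et al., 2017; Stich, 2019). Yuan and Ma (2020) introduced an accelerated version, FedAc, in two variants. Up to logarithms and an exponentially decaying term, they proved the rates
$$
\text{FedAc-I:}\quad \frac{\sigma^2}{\mu MT}+\frac{L\sigma^2}{\mu^2TR^2},\qquad\quad
\text{FedAc-II:}\quad \frac{\sigma^2}{\mu MT}+\frac{L^2\sigma^2}{\mu^3TR^3}.
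$$

The hard part of their proof is to control the discrepancy between workers, which momentum can amplify exponentially. For each variant, they linearize the difference between two workers, change basis, estimate the resulting $2d\times 2d$ matrix block by block, and convert back. This gives stability for every step size $\eta\le 1/L$.

Our observation is that **the theorem needs a discrepancy bound only where such a bound is easy**. At the tuned step size $\eta\approx 1/(\mu TR)$ we have $\eta LK\approx L/(\mu R^2)$. The second terms of the two rates are then about
$$
(\eta LK)\,\frac{\sigma^2}{\mu T}\qquad\text{and}\qquad R\,(\eta LK)^2\,\frac{\sigma^2}{\mu T}.
$$
If $\eta LK>1/6$, both are at least of the order of the single-worker rate $\sigma^2/(\mu T)$. FedAc attains that rate however far apart the workers drift, because averaging cannot increase a convex potential. If $\eta LK\le1/6$, a round is so short that Lipschitz continuity of $\nabla F$ controls the drift. Table 1 compares the two proofs.

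**Table 1: Summary of the ingredients of the two proofs.**

| Task | Yuan and Ma (2020) | This paper |
|---|---|---|
| One-step progress | Two propositions per variant | One shared proposition |
| Discrepancy, $\eta LK\le 1/6$ | Mean-value Hessians, a change of basis and block-norm estimates, per variant | Two scalar inequalities, shared by the variants |
| Discrepancy, $\eta LK>1/6$ | The same matrix analysis | Not needed |

The complete proof is in Section 4. As a supplement, Appendix A gives a matrix-free proof of the companion theorem for third-order smooth objectives. The main theorem does not depend on it.

### 1.1 Related work

The algorithm, the theorems, the two potentials and the tuning of $\eta$ are due to Yuan and Ma (2020), and theirs is the only earlier proof we know. The one-step inequalities of Lemma 4.1 are also essentially theirs, and we rederive them from a common source. They combine the usual potential argument for acceleration (Bansal and Gupta, 2019) with perturbed iterate analysis (Mania et al., 2017). The instability of standard acceleration was shown by Yuan and Ma (2020) and by Attia and Koren (2021).

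Each half of our case distinction has precedents. Woodworth et al. (2020, Theorem 2) show that Local SGD also satisfies the single-machine guarantee. Drift bounds from smoothness under $\eta\lesssim1/(LK)$ are standard (Karimireddy et al., 2020), and Yu et al. (2019) use small steps to control local momentum on non-convex objectives. Woodworth et al. (2021) show that, for smooth convex objectives, the better of single-machine and minibatch accelerated SGD is minimax optimal up to logarithms. Our case distinction resembles their dichotomy, but it takes place inside the analysis of one algorithm. What we add is that the two elementary arguments together give the full FedAc theorem for all values of the parameters.

## 2 Preliminaries

### 2.1 Assumptions

We work under the hypotheses of the original theorem.

**Assumption 1.** There are constants $0<\mu\le L$ and $\sigma$ such that for all $u,w\in\mathbb R^d$:

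(a) $\frac\mu2\|u-w\|^2\le F(u)-F(w)-\langle\nabla F(w),u-w\rangle\le\frac L2\|u-w\|^2$;

(b) $\mathbb E_\xi\nabla f(w;\xi)=\nabla F(w)$ and $\mathbb E_\xi\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.

Samples are independent across workers and steps. We quote one textbook consequence of (a) (Nesterov, 2018, Theorem 2.1.5):
$$
\|\nabla F(u)-\nabla F(w)\|^2\le L\langle\nabla F(u)-\nabla F(w),u-w\rangle. \tag{2.1}
$$
In particular $\nabla F$ is $L$-Lipschitz. By induction, all iterates below have finite second moments.

### 2.2 Notations

Let $w^*$ be the minimizer, $F^*=F(w^*)$, $w_0$ the initial point and $D_0=\|w_0-w^*\|$. Subscripts denote time and superscripts denote workers, and we drop them when they are clear. We write $\mathbb E_t$ for expectation given the samples drawn before step $t$. For a family $v=(v^1,\dots,v^M)$ of random vectors, let
$$
\bar v=\frac1M\sum_m v^m,\qquad \operatorname{dev}(v)=\Big(\mathbb E\,\frac1M\sum_m\|v^m-\bar v\|^2\Big)^{1/2}.
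$$
Then $\operatorname{dev}$ is a seminorm that vanishes when the workers agree. For any random vector $u$,
$$
\operatorname{dev}(v)^2+\mathbb E\|\bar v-u\|^2=\mathbb E\,\frac1M\sum_m\|v^m-u\|^2. \tag{2.2}
$$

## 3 Main results

### 3.1 The algorithm: FedAc

Worker $m$ holds a state $(x_t^m,z_t^m)$, with $x_0^m=z_0^m=w_0$. At step $t$ it computes
$$
\begin{aligned}
y&=(1-b)x+bz,&\qquad p&=(1-a)z+ay,&\qquad g&=\nabla f(y;\xi),\\
x^+&=y-\eta g,& z^+&=p-\gamma g.
\end{aligned}\tag{3.1}
$$
If $K$ divides $t+1$, the next state of every worker is the average of the $M$ pairs $(x^+,z^+)$. Otherwise each worker keeps its own pair. In the notation of Yuan and Ma, $x=w^{\rm ag}$, $y=w^{\rm md}$, $z=w$, $a=\alpha^{-1}$ and $b=\beta^{-1}$.

**Hyperparameter choice.** Given $\eta\in(0,1/L]$, put $\gamma_0=\sqrt{\eta/(\mu K)}$, $\gamma=\max\{\gamma_0,\eta\}$ and $\theta=\gamma\mu$. The two variants are
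$$
\text{FedAc-I:}\ \ a=\theta,\ \ b=\frac a{1+a};\qquad\quad
\text{FedAc-II:}\ \ a=\frac{2\theta}{3-\theta},\ \ b=\frac{a(1-a)}{2-a^2}.
$$
Since $\eta\mu\le1$ and $\eta=\gamma_0^2\mu K$, both satisfy
$$
\gamma\theta\le\eta\le\gamma,\qquad 0\le b\le a\le\theta\le1,\qquad \eta/\theta\le\gamma_0K\le\gamma K. \tag{3.2}
$$

### 3.2 Convergence of FedAc under Assumption 1

Progress is measured by the decentralized potential $\Psi_t$ for FedAc-I and by the centralized potential $\Phi_t$ for FedAc-II:
$$
\Psi_t=\frac1M\sum_mF(x_t^m)-F^*+\frac\mu2\|\bar z_t-w^*\|^2,\qquad
\Phi_t=F(\bar x_t)-F^*+\frac\mu6\|\bar z_t-w^*\|^2 .
$$
We abbreviate
$$
\Lambda=\max\Big\{\frac{\mu T}L,\sqrt{\frac{\mu TR}L}\Big\},\quad
N_0=\frac{\sigma^2}{\mu MT},\quad
N_{\rm I}=\frac{L\sigma^2}{\mu^2TR^2},\quad
N_{\rm II}=\frac{L^2\sigma^2}{\mu^3TR^3}.
$$

**Theorem 3.1 (Convergence of FedAc).** *Suppose that Assumption 1 holds.*

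*(a) Let $\ell=\log\big(e+\Psi_0/\max\{N_0,N_{\rm I}\}\big)$ and $\eta=\min\big\{\frac1L,\frac{\ell^2}{\mu TR}\big\}$. Then FedAc-I satisfies*
$$
\mathbb E\,\Psi_T\le e^{-\Lambda}\Psi_0+2\ell^2N_0+18\,\ell^4N_{\rm I}.
$$

*(b) Let $\ell=\log\big(e+\Phi_0/\max\{N_0,N_{\rm II}\}\big)$ and $\eta=\min\big\{\frac1L,\frac{9\ell^2}{\mu TR}\big\}$. Then FedAc-II satisfies*
$$
\mathbb E\,\Phi_T\le e^{-\Lambda/3}\Phi_0+4\ell N_0+3889\,\ell^4N_{\rm II}.
$$

*When $\sigma=0$, take $\eta=1/L$ and keep only the exponential terms.*

**Remark.** Both potentials are at least $F(\bar x_t)-F^*$, and both are at most $LD_0^2$ at time $0$. So this theorem contains Theorem 3.1 of Yuan and Ma (2020). It also contains their explicit versions, Theorems B.1 and C.13, whose last constants are $400$ and $8101$. (The step size in their Theorem C.13 has a plus sign inside a minimum, which we read as a comma, as their proof requires.) The proof applies unchanged to irregular synchronization with gaps at most $K$, where $R=T/K\ge1$.

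## 4 Proof of the main theorem

### 4.1 Main lemmas and proof of Theorem 3.1

The argument has four steps. The lemmas of the first two are proved in Sections 4.2 and 4.3. Throughout, $c=1$ for FedAc-I and $c=3$ for FedAc-II.

**Step 1: one-step progress.** Let $h_t^m=\nabla F(y_t^m)$. Disagreement among the workers enters through a covariance and a bias:
$$
C_t=\frac1M\sum_m\langle h_t^m-\bar h_t,\ p_t^m-\bar p_t\rangle,\qquad
\delta_t=\bar h_t-\nabla F(\bar y_t).
$$
Both vanish when $M=1$.

**Lemma 4.1 (Perturbed iterate analysis).** *Let $M\ge1$ and $\eta\in(0,1/L]$. From any states at time $t$, and whether or not the step ends with averaging, FedAc-I and FedAc-II satisfy respectively*
$$
\begin{aligned}
\mathbb E_t\Psi_{t+1}&\le(1-\theta)\Psi_t+\theta\Big(\frac{\gamma\sigma^2}{2M}+\frac{\eta^2L\sigma^2}{2\theta}+C_t\Big),\\
\mathbb E_t\Phi_{t+1}&\le\Big(1-\frac\theta3\Big)\Phi_t+\frac\theta3\Big(\frac{\gamma\sigma^2}{2M}+\frac{3\eta^2L\sigma^2}{2\theta M}+\frac3\mu\|\delta_t\|^2\Big).
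\end{aligned}
$$

We telescope such recursions in the usual way. For $\rho\in(0,1]$ and $s_0,B\ge0$,
$$
s_{t+1}\le(1-\rho)s_t+\rho B\ \text{ for all }t<T\quad\Longrightarrow\quad s_T\le e^{-\rho T}s_0+B. \tag{4.1}
$$

**Step 2: bounding the discrepancy for small steps.**

**Lemma 4.2 (Discrepancy overhead bound).** *If $\eta LK\le1/6$, then for both variants and all $t$,*
$$
\mathbb E\,C_t\le16\,\eta\gamma LK\sigma^2,\qquad \mathbb E\|\delta_t\|^2\le16\,\eta^2L^2K\sigma^2.
$$

**Step 3: covering large steps by convexity.** The restriction on $\eta LK$ disappears from the convergence bound.

**Lemma 4.3 (Convergence for general $\eta$).** *For every $\eta\in(0,1/L]$, FedAc-I and FedAc-II satisfy respectively*
$$
\begin{aligned}
\mathbb E\,\Psi_T&\le e^{-\theta T}\Psi_0+\frac{\gamma\sigma^2}{2M}+17\,\eta\gamma LK\sigma^2,\\
\mathbb E\,\Phi_T&\le e^{-\theta T/3}\Phi_0+\frac{\gamma_0\sigma^2}{M}+\frac{48\,\eta^2L^2K\sigma^2}\mu .
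\end{aligned}
$$

*Proof.* By (3.2), $\eta^2L/\theta\le\eta\gamma LK$.

*Case I: $\eta LK\le1/6$.* Insert Lemma 4.2 into Lemma 4.1 and apply (4.1). This gives the first bound. It also gives the second, because here $\eta\mu K\le 1$, so $\gamma=\gamma_0$ and $\frac\gamma2+\frac32\eta\gamma LK\le\gamma_0$.

*Case II: $\eta LK>1/6$.* Let
$$
\varphi(x,z)=F(x)-F^*+\frac\mu{2c}\|z-w^*\|^2,\qquad S_t=\frac1M\sum_m\varphi(x_t^m,z_t^m).
$$
The computation (3.1) of one worker is a step of the algorithm with $M=1$, whose potential is $\varphi$. Hence Lemma 4.1 gives, for each worker,
$$
\mathbb E_t\varphi(x^+,z^+)\le\Big(1-\frac\theta c\Big)\varphi(x,z)+\frac\theta cB,
\qquad B=\frac{\gamma\sigma^2}2+\frac{c\,\eta^2L\sigma^2}{2\theta}.
$$
Since $\varphi$ is convex, synchronization cannot increase its mean over the workers. Thus (4.1) yields $\mathbb E S_T\le e^{-\theta T/c}S_0+B$. By Jensen's inequality $S_t$ is at least the potential of the variant ($\Psi_t$ or $\Phi_t$), with equality at $t=0$.

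Finally, $1<6\eta LK$ gives $B\le(3+\frac c2)\eta\gamma LK\sigma^2\le5\eta\gamma LK\sigma^2$, which proves the first bound. Together with $\mu\le L$, it also gives $\gamma\mu=\max\{\eta\mu,\sqrt{\eta\mu/K}\}\le3\eta L$. So $B\le15\eta^2L^2K\sigma^2/\mu$, which proves the second. ∎

**Step 4: substituting $\eta$.**

*Proof of Theorem 3.1.* In both parts $\eta=\min\{1/L,\ c^2\ell^2/(\mu TR)\}$. If $\eta=1/L$, then $\theta T=\Lambda$. Otherwise $\theta T/c\ge\gamma_0\mu T/c=\ell$. By the choice of $\ell$, the first term in Lemma 4.3 is then at most $N_0+N_{\rm I}$ in part (a), and at most $N_0+N_{\rm II}$ in part (b).

For the other terms, use $K=T/R$ and
$$
\eta\le\frac{c^2\ell^2}{\mu TR},\qquad\gamma_0\le\frac{c\ell}{\mu T},\qquad\gamma\le\frac{c^2\ell^2}{\mu T}.
$$
They total at most $\frac12\ell^2N_0+17\ell^4N_{\rm I}$ in part (a), and at most $3\ell N_0+48\cdot81\,\ell^4N_{\rm II}$ in part (b). Since $\ell\ge1$, the theorem follows. ∎

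### 4.2 Perturbed iterate analysis: Proof of Lemma 4.1

Translate so that $w^*=0$ and $F^*=0$. Let $\tau=a$ for FedAc-I and $\tau=a/2$ for FedAc-II. In both cases $b(1-a\tau)=\tau(1-a)$, that is, $b=\tau(1-a+ab)$. Since $y-x=b(z-x)$ and $p-x=(1-a+ab)(z-x)$, we obtain
$$
y=(1-\tau)x+\tau p. \tag{4.2}
$$
This leads to one deterministic inequality for both variants.

**Proposition 4.4.** *For any $M\ge 1$ and any states $(x^m,z^m)_{m\le M}$,*
$$
\frac1M\sum_m\Big(F(y^m)-\frac\eta2\|h^m\|^2\Big)+\frac\tau{2\gamma}\|\bar p-\gamma\bar h\|^2
\le\frac{1-\tau}M\sum_mF(x^m)+(1-a)\frac\tau{2\gamma}\|\bar z\|^2+\tau C .
$$

*Proof.* For each worker, $F(y)\le F(x)+\langle h,y-x\rangle$ and $F(y)\le\langle h,y\rangle-\frac\mu2\|y\|^2$. Combining these with weights $1-\tau$ and $\tau$, and using (4.2),
$$
F(y)\le(1-\tau)F(x)+\tau\langle h,p\rangle-\frac{\tau\mu}2\|y\|^2 .
$$
Subtract $\frac\eta2\|h\|^2$ and average over the workers. By Jensen's inequality,
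$$
\frac1M\sum_m\Big(F(y^m)-\frac\eta2\|h^m\|^2\Big)\le\frac{1-\tau}M\sum_mF(x^m)+\tau\langle\bar h,\bar p\rangle+\tau C-\frac{\tau\mu}2\|\bar y\|^2-\frac\eta2\|\bar h\|^2 .
$$
Now add $\tau/(2\gamma)$ times
$$
\|\bar p-\gamma\bar h\|^2\le(1-a)\|\bar z\|^2+a\|\bar y\|^2-2\gamma\langle\bar h,\bar p\rangle+\gamma^2\|\bar h\|^2 .
$$
The inner products cancel. The coefficients of $\|\bar y\|^2$ and $\|\bar h\|^2$ are nonpositive, because $a\le\gamma\mu$ and $\tau\gamma\le\eta$ by (3.2). ∎

*Proof of Lemma 4.1.* Let $G$ be a random vector with mean $v$ and variance at most $s^2$. For a fixed point $w$, smoothness and $\eta L\le1$ give
$$
\begin{aligned}
\mathbb EF(w-\eta G)&\le F(w)-\eta\langle\nabla F(w),v\rangle+\frac\eta2\|v\|^2+\frac{\eta^2Ls^2}2\\
&=F(w)-\frac\eta2\|\nabla F(w)\|^2+\frac\eta2\|v-\nabla F(w)\|^2+\frac{\eta^2Ls^2}2 .
\end{aligned}\tag{4.3}
$$
With or without synchronization, $\bar x_{t+1}=\bar y-\eta\bar g$ and $\bar z_{t+1}=\bar p-\gamma\bar g$. The vector $\bar g$ has conditional mean $\bar h$ and variance at most $\sigma^2/M$, so
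$$
\mathbb E_t\|\bar z_{t+1}\|^2\le\|\bar p-\gamma\bar h\|^2+\gamma^2\sigma^2/M. \tag{4.4}
$$

*FedAc-I.* Apply (4.3) to each worker, with $w=y^m$ and $v=h^m$. Synchronization does not increase $\frac1M\sum_mF(x^m)$, so with (4.4),
$$
\mathbb E_t\Psi_{t+1}\le\Big[\frac1M\sum_m\Big(F(y^m)-\frac\eta2\|h^m\|^2\Big)+\frac\mu2\|\bar p-\gamma\bar h\|^2\Big]+\frac{\eta^2L\sigma^2}2+\frac{\mu\gamma^2\sigma^2}{2M}.
$$
Here $\tau=a=\gamma\mu$, so Proposition 4.4 bounds the bracket by $(1-\theta)\Psi_t+\theta C_t$.

*FedAc-II.* Here $\tau=\theta/(3-\theta)$, so $(1+\tau)\frac\mu6=\frac\tau{2\gamma}$. With $q=\bar p-\gamma\nabla F(\bar y)$, Young's inequality gives
$$
\frac\mu6\|\bar p-\gamma\bar h\|^2=\frac\mu6\|q-\gamma\delta\|^2\le\frac\mu6(1+\tau)\Big(\|q\|^2+\frac{\gamma^2}{\tau}\|\delta\|^2\Big)=\frac\tau{2\gamma}\|q\|^2+\frac\gamma2\|\delta\|^2 .
$$
Combine this with (4.4), and with (4.3) for $w=\bar y$ and $G=\bar g$. Since $\eta\le\gamma$,
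$$
\mathbb E_t\Phi_{t+1}\le\Big[F(\bar y)-\frac\eta2\|\nabla F(\bar y)\|^2+\frac\tau{2\gamma}\|q\|^2\Big]+\gamma\|\delta\|^2+\frac{\eta^2L\sigma^2}{2M}+\frac{\mu\gamma^2\sigma^2}{6M}.
$$
Apply Proposition 4.4 to the single state $(\bar x,\bar z)$, for which $C=0$. It bounds the bracket by
$$
(1-\tau)F(\bar x)+(1-2\tau)(1+\tau)\frac\mu6\|\bar z\|^2\le(1-\tau)\Phi_t\le\Big(1-\frac\theta3\Big)\Phi_t .\qquad∎
$$

### 4.3 Discrepancy overhead bound: Proof of Lemma 4.2

Fix a round and restart the clock at its beginning, so that the workers agree at time $0$. Define the finite numbers
$$
Y=\max_{0\le t<K}\operatorname{dev}(y_t),\qquad Z=\max_{0\le t<K}\operatorname{dev}(z_t).
$$
By (2.2) with $u=\nabla F(\bar y_t)$ and the Lipschitz continuity of $\nabla F$,
$$
\operatorname{dev}(h_t)^2+\mathbb E\|\delta_t\|^2\le L^2Y^2\qquad(0\le t<K). \tag{4.5}
$$
For each worker, the errors $g_s-h_s$ are martingale differences and hence orthogonal in mean square. So for any constants $\omega_s\in[0,1]$,
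$$
\operatorname{dev}\Big(\sum_{s<t}\omega_sg_s\Big)\le\sum_{s<t}\operatorname{dev}(h_s)+\operatorname{dev}\Big(\sum_{s<t}\omega_s(g_s-h_s)\Big)\le KLY+\sigma\sqrt K .
$$
Within the round, (3.1) reads $z_{s+1}=(1-a)z_s+ay_s-\gamma g_s$ and $y_{s+1}=(1-b)(y_s-\eta g_s)+bz_{s+1}$. Thus for $t<K$,
$$
\begin{aligned}
z_t&=(1-a)^tz_0+\sum_{s<t}(1-a)^{t-1-s}\,(ay_s-\gamma g_s),\\
y_t&=(1-b)^ty_0+\sum_{s<t}(1-b)^{t-1-s}\,\big(bz_{s+1}-(1-b)\eta g_s\big).
\end{aligned}
$$
Since $\eta LK\le1/6$ we have $\gamma=\gamma_0$, so $Kb\gamma\le K\gamma^2\mu=\eta$. Also $a\le\gamma L$. The triangle inequality now gives
$$
\begin{aligned}
Z&\le KaY+\gamma\big(KLY+\sigma\sqrt K\big)\le\gamma\big(2KLY+\sigma\sqrt K\big),\\
Y&\le KbZ+\eta\big(KLY+\sigma\sqrt K\big)\le\eta\big(3KLY+2\sigma\sqrt K\big)\le\tfrac12Y+2\eta\sigma\sqrt K .
\end{aligned}
$$
Hence $Y\le4\eta\sigma\sqrt K$ and $Z\le\frac73\gamma\sigma\sqrt K$. As $p_t$ is a convex combination of $z_t$ and $y_t$, we get $\operatorname{dev}(p_t)\le4\gamma\sigma\sqrt K$. Both claims follow from (4.5) and the Cauchy–Schwarz inequality $\mathbb E\,C_t\le\operatorname{dev}(h_t)\operatorname{dev}(p_t)$. ∎

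## 5 Conclusions

The main theorem on FedAc follows from a one-step potential inequality, Jensen's inequality for large steps, and the triangle inequality for small steps. The tradeoff between acceleration and stability appears as the single inequality $Kb\gamma\le\eta$. It says that, over one round, the feedback of a gradient on $y$ through $z$ is no larger than a direct step of size $\eta$. The same case distinction may be useful for other local methods whose sequential analysis has a convex potential.

## Appendix A. Analysis of FedAc-II under third-order smoothness

For nearly quadratic objectives, the guarantee of Yuan and Ma can beat the single-worker rate even when $\eta LK$ is large. Case II of Lemma 4.3 then no longer suffices, and we use a discrepancy bound valid for all $\eta\le1/L$. This too has a scalar proof. We state third-order smoothness in the form in which they use it.

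**Assumption 2.** Assumption 1 holds, and for all $u,w\in\mathbb R^d$,
$$
\|\nabla F(u)-\nabla F(w)-\nabla^2F(w)(u-w)\|\le\tfrac Q2\|u-w\|^2,\qquad
\mathbb E_\xi\|\nabla f(w;\xi)-\nabla F(w)\|^4\le\sigma^4 .
$$

### A.1 Main theorem and lemma

**Theorem A.1.** *Suppose that Assumption 2 holds with $\sigma>0$. Let*
$$
N_1=\frac{L\sigma^2}{\mu^2MTR^2},\qquad N_2=\frac{Q^2\sigma^4}{\mu^5T^2R^6},\qquad
\ell=\log\Big(e+\frac{\Phi_0}{\max\{N_0,N_1,N_2\}}\Big).
$$
*Then FedAc-II with $\eta=\min\big\{\frac1L,\frac{9\ell^2}{\mu TR}\big\}$ satisfies*
$$
\mathbb E\,\Phi_T\le e^{-\Lambda/3}\Phi_0+3\ell N_0+55\,\ell^3N_1+e^{17}\ell^8N_2 .
$$

This recovers Theorem C.1 of Yuan and Ma (2020), with the step size read as in the remark in Section 3.2. If $R\ge\sqrt{L/\mu}$, then $N_1\le N_0$, which gives their Theorem 3.3.

Write $\|v\|_{L^4}=(\mathbb E\|v\|^4)^{1/4}$, and let $\Delta v=v^m-v^n$ for two fixed workers $m$ and $n$.

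**Lemma A.2 (Fourth-moment discrepancy bound).** *Under Assumption 2, for every $\eta\in(0,1/L]$ and every $t$, FedAc-II satisfies $\|\Delta y_t\|_{L^4}^2\le52\,\eta^2K\sigma^2$.*

*Proof of Theorem A.1.* The vectors $\nabla^2F(\bar y)(y^m-\bar y)$ average to zero. So Assumption 2 and Jensen's inequality give
$$
\|\delta\|^2\le\frac{Q^2}{4M}\sum_m\|y^m-\bar y\|^4\le\frac{Q^2}{4M^2}\sum_{m,n}\|y^m-y^n\|^4 .
$$
By Lemma A.2, $\mathbb E\|\delta_t\|^2\le676\,Q^2\eta^4K^2\sigma^4$.

Next, $\eta^2L/\theta\le\eta\gamma_0LK$ by (3.2). Also $\gamma\le\gamma_0+\eta\gamma_0LK$, because $\eta>\gamma_0$ implies $\gamma_0LK\ge\sqrt{\eta\mu K}>1$. Lemma 4.1 and (4.1) therefore give
$$
\mathbb E\,\Phi_T\le e^{-\theta T/3}\Phi_0+\frac{\gamma_0\sigma^2}{2M}+\frac{2\eta\gamma_0LK\sigma^2}M+\frac{2028\,Q^2\eta^4K^2\sigma^4}\mu .
$$
As in Step 4, the first term is at most $e^{-\Lambda/3}\Phi_0+N_0+N_1+N_2$. The others total at most $\frac32\ell N_0+54\ell^3N_1+2028\cdot9^4\ell^8N_2$. Finally, $2028\cdot9^4+1<e^{17}$. ∎

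### A.2 Discrepancy bound by a moving average: Proof of Lemma A.2

Restart the clock at the beginning of a round, and let $X_t=\max_{s\le t}\|\Delta x_s\|_{L^4}$ for $t<K$. Consider
$$
u=\gamma x-\eta z=(\gamma-\eta)x-\eta(z-x).
$$
Up to scaling, this is the second coordinate in the change of basis of Yuan and Ma. We observe that it is a moving average. Indeed, let $\lambda=(1-a+ab)(1-\tau\gamma/\eta)\in[0,1]$. The gradient cancels from the update of $u$, and (4.2) gives
$$
u_{t+1}=\gamma y_t-\eta p_t=(\gamma-\eta)x_t-\lambda\eta(z_t-x_t)=\lambda u_t+(1-\lambda)(\gamma-\eta)x_t .
$$
By induction $\|\Delta u_t\|_{L^4}\le(\gamma-\eta)X_t$, and hence $\eta\|\Delta z_t-\Delta x_t\|_{L^4}\le2(\gamma-\eta)X_t$. Moreover $2b(\gamma-\eta)\le\eta/K$: either $\gamma=\eta$, or else $\gamma=\gamma_0$ and $2b\gamma\le a\gamma\le\theta\gamma=\eta/K$. Since $y=x+b(z-x)$, we conclude that
$$
\|\Delta y_t\|_{L^4}\le(1+1/K)X_t. \tag{A.1}
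$$

Now write $\Delta x_{t+1}=A+\zeta$, where $A=\Delta y_t-\eta\Delta h_t$ and $\zeta=-\eta\Delta(g_t-h_t)$. By (2.1) and $\eta\le 1/L$, we have $\|A\|\le\|\Delta y_t\|$. Also $\mathbb E_t\zeta=0$ and $\|\zeta\|_{L^4}\le2\eta\sigma$. In the expansion of $\|A+\zeta\|^4$, the term $4\|A\|^2\langle A,\zeta\rangle$ has mean zero. Using Cauchy–Schwarz and $4\|A\|\|\zeta\|^3\le2\|A\|^2\|\zeta\|^2+2\|\zeta\|^4$ on the rest,
$$
\mathbb E\|A+\zeta\|^4\le\mathbb E\big[\|A\|^4+8\|A\|^2\|\zeta\|^2+3\|\zeta\|^4\big]\le\big(\|A\|_{L^4}^2+4\|\zeta\|_{L^4}^2\big)^2 .
$$
Thus $X_{t+1}^2\le(1+1/K)^2X_t^2+16\eta^2\sigma^2$ within the round, and $X_0=0$. By (A.1), for $t<K$,
$$
\|\Delta y_t\|_{L^4}^2\le16\eta^2\sigma^2\sum_{i=1}^{K-1}e^{2i/K}\le16\eta^2\sigma^2\int_0^Ke^{2s/K}\,ds=8(e^2-1)\,\eta^2K\sigma^2\le52\,\eta^2K\sigma^2 .\qquad∎
$$
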